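# Online Learning with Context-Free Expert Sequences: Finite Automata Lose Exactly a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the competitor sequences are generated by a context-free grammar, and ask what is lost by replacing the grammar with a small finite automaton. The answer is a factor of two in the code length of the competitor. For every probabilistic grammar $p$ with finite expected lengths, ambiguous or not, we construct a probabilistic finite automaton that gives every string $x$ probability at least $p(x)\min\{p(x),1/2\}$. Its size is polynomial in the size of the grammar and in the expected lengths, and does not depend on $|x|$. Any exponent below two requires exponentially many states. Deterministic automata need exponentially many states even at exponent two, and reach $2+\epsilon$ at a polynomial size of degree $\Theta(1/\epsilon)$. For them, the corresponding threshold is one for nondeterministic automata and $2f$ for multiple context-free grammars of fan-out $f$. Finally, we extend the deterministic construction to unweighted ambiguous grammars, with a guarantee in terms of the number of sequences generated.

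## 1 Introduction

In prediction with expert advice, a learner repeatedly spreads its weight over $N$ experts and is judged against a benchmark chosen in hindsight (Littlestone and Warmuth, 1994; Cesa-Bianchi and Lugosi, 2006). When the best expert changes over time, the natural benchmark is a sequence of experts (Herbster and Warmuth, 1998). Many algorithms for this problem are exponential weights with a hidden Markov prior over such sequences (Vovk, 1999; Koolen and de Rooij, 2013).

Mohri and Yang (2017) specify the competitors by a weighted finite automaton (WFA). They propose to replace an expensive automaton by a smaller one, and measure the price by the $\infty$-Rényi divergence. They close by remarking that context-free competitors can also be handled. Such competitors are natural: an expert may be interrupted by a second, which is interrupted by a third, each resuming when its interruption ends. However, the standard computation of prefix probabilities for a grammar (Jelinek and Lafferty, 1991) takes time quadratic in $t$ at round $t$. This suggests applying their approximation idea to the grammar itself. *How much is lost when a grammar is replaced by a small finite automaton?*

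Finite-state approximation of grammars has a long history in language processing. There are several constructions of regular supersets (Pereira and Wright, 1991; Nederhof, 2000; Mohri and Nederhof, 2001; Denkinger, 2017), and methods for fitting the weights of a given automaton in relative entropy (Stolcke and Segal, 1994; Nederhof, 2005; Suresh et al., 2019). To our knowledge, none bounds the probability that a string loses. Approximate determinization with multiplicative guarantees has been studied for min-plus automata, through a subset construction (Aminof et al., 2013).

Another line of work compares machines by their loss per symbol. Markov predictors approach finite-state predictors and hidden Markov models in this sense (Feder et al., 1992; Sharan et al., 2018). A stack can halve the loss rate of every finite-state gambler (Doty and Nichols, 2007) and can compress normal sequences (Carton and Perifel, 2022). Such rates are too coarse for our purpose. The usual regret bound is sublinear only when the competitor has code length $o(T)$, so an error term proportional to the horizon $T$ cannot be tolerated.

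In this paper, we give a multiplicative answer that holds for every string. We first construct a WFA of polynomial size that at most doubles code lengths, and derive a forecaster whose time per round is independent of $T$ (Section 3). We then give deterministic approximations for a wider class of competitors, together with matching lower bounds (Section 4). Finally, we treat ambiguous grammars without weights (Section 5). The table gives the worst-case number of states needed to multiply code lengths by a given factor, up to an additive $O(\log n)$. Here $n$ bounds $N$, $T$ and the size of the grammar, and $\delta,\epsilon>0$ are small constants.

| Factor | WFA | Deterministic WFA |
|---|---|---|
| $2-\delta$ | $2^{n^{\Omega(1)}}$ | $2^{n^{\Omega(1)}}$ |
| $2$ | $n^{O(1)}$ | $2^{n^{\Omega(1)}}$ |
| $2+\epsilon$ | $n^{O(1)}$ | $n^{\Theta(1/\epsilon)}$ |

## 2 Learning setup

Let $\Sigma$ be a set of $N$ experts. At round $t$, the learner chooses a distribution $\mathsf p_t$ over $\Sigma$ and then observes a loss vector $l_t\in[0,1]^N$. Its regret to $x\in\Sigma^T$ is
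$$\mathrm{Reg}_T(x)=\sum_{t=1}^T \mathsf p_t\cdot l_t-\sum_{t=1}^T l_t[x_t].$$
Let $q$ be a distribution on $\Sigma^T$ whose support has $K$ elements. Following Mohri and Yang (2017), the *unweighted regret* is the maximum of $\mathrm{Reg}_T(x)$ over this support, and the *weighted regret* is the maximum of $\mathrm{Reg}_T(x)+\log[Kq(x)]$.

Exponential weights with prior $\nu$ and parameter $\eta>0$ plays
$$\mathsf p_t[a]\ \propto \sum_{x:\,x_t=a}\nu(x)\,e^{-\eta\sum_{s<t}l_s[x_s]}.$$
The standard potential argument (Cesa-Bianchi and Lugosi, 2006) gives
$$\mathrm{Reg}_T(x)\le \frac{\eta T}{8}+\frac1\eta\log\frac1{\nu(x)}. \tag{1}$$
We call $\log(1/\nu(x))$ the *code length* of $x$. For the log loss with $\eta=1$, it is exactly the worst-case regret to $x$.

A WFA $\widehat{\mathcal C}$ has non-negative weights, and $\widehat{\mathcal C}(x)$ is the total weight of its accepting paths labeled with $x$. It is *deterministic* if it has one initial state and at most one transition per state and label. We write $\widehat q$ for its normalized restriction to $\Sigma^T$. With a WFA as prior, deterministic or not, the forward algorithm computes $\mathsf p_t$ in time linear in the number of transitions.

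Context-free grammars are in Chomsky normal form, with $G$ nonterminals, start symbol $S$, and rules $A\to BC$ and $A\to a$. In a *probabilistic* grammar (PCFG), the rule weights $P(\cdot)$ of each nonterminal sum to one. We denote by $p_A(y)$ the total probability of the parse trees with root $A$ and yield $y$, and set $p=p_S$. A PCFG has *mean length at most $\Gamma$* if, from every nonterminal, the derivation ends almost surely with a yield of expected length at most $\Gamma$.

## 3 Half-Spine Automaton algorithm

The following is our main result.

**Theorem 1.** *Let $p$ be defined by a PCFG with $G$ nonterminals and mean length at most $\Gamma$. There is a WFA $\widehat{\mathcal C}$ with $\mathrm{poly}(G,\Gamma)$ states, $N\,\mathrm{poly}(G,\Gamma)$ transitions and total weight at most one such that, for all $x\in\Sigma^*$,*
$$\widehat{\mathcal C}(x)\ \ge\ p(x)\min\{p(x),\tfrac12\}.$$
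*It can be constructed with $\mathrm{poly}(N,G,\Gamma)$ arithmetic operations.*

The proof is given in Appendix A. The hypothesis on the mean length cannot be dropped. The grammar $S\to SS\mid a$ with equal probabilities has $p(a^n)=\Theta(n^{-3/2})$, whereas a WFA of finite total weight has exponentially small tails. No fixed power of $p$ is then dominated.

**Construction.** Set
$$\zeta=1+\frac1{72\Gamma^2},\qquad \Lambda=90\Gamma^2,\qquad \theta=(G\Lambda)^{-18}.$$
Multiply the weight of every rule $A\to a$ by $\zeta$, so that $y$ has weight $w_A(y)=\zeta^{|y|}p_A(y)$ from $A$. The weights of trees below refer to these modified rules. Call $y$ *frequent for $A$* if $w_A(y)\ge\theta$. We use three kinds of trees.

- A tree is *common* if the yield of each node is frequent for the label of that node. Let $c_A(y)$ be the total weight of common trees with root $A$ and yield $y$.
- A *tip* is a tree that is not common but whose proper subtrees all are. Let $t_A(y)$ be the total weight of tips with root $A$ and yield $y$.
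- A *spine* from $A$ to $B$ is a tree with root $A$ and one unexpanded leaf $B$, in which all subtrees hanging off the path from $A$ to $B$ are common. The path may have length zero. Let $s_{A,B}(y,z)$ be the total weight of such spines with yield $yBz$.

The two *half-spines* are the marginals
$$\lambda_{A,B}(y)=\sum_z s_{A,B}(y,z),\qquad \rho_{A,B}(z)=\sum_y s_{A,B}(y,z).$$
For a function $f$ on strings, let $f^*(x)=\sum_{n\ge0}\sum_{x=y_1\cdots y_n}\prod_j f(y_j)$, where the $y_j$ may be empty.

> **Algorithm 1: HalfSpine**
> 1. For each $A$, list the frequent strings and compute $c_A$ and $t_A$.
> 2. For each pair $(A,B)$, build WFAs for $\lambda_{A,B}$ and $\rho_{A,B}$.
> 3. Set $f=\dfrac1{4G^2\Lambda}\Big(\sum_A t_A+\sum_{A,B}(\lambda_{A,B}+\rho_{A,B})\Big)$.
> 4. Return a WFA for $\widehat{\mathcal C}(x)=\frac18f^*(x)+\frac12\,p(x)\,1_{w_S(x)\ge\theta}$.

Thus $\widehat{\mathcal C}$ switches freely within a pool of small automata. Generating the two sides of a recursion independently is the classical idea behind regular approximation (Nederhof, 2000; Mohri and Nederhof, 2001). What the theorem adds is a way to avoid paying for the forgotten stack. A parse tree with $\ell$ tips is read in fewer than $5\ell$ pieces, and the switches cost $O(\ell\log(G\Lambda))$. Each spine is paid for twice, but each tip only once. Since a tip has weight below $\theta$, this saves $\ell\log(1/\theta)$, which covers all the switches.

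A weighted grammar restricted to $\Sigma^T$ is a PCFG with at most $GT$ nonterminals and mean length at most $T$. This gives a bound on the divergence $D_\infty(q\|\widehat q)=\max_x\log[q(x)/\widehat q(x)]$ used by Mohri and Yang.

**Corollary 1.** *Let $q$ be the normalized restriction to $\Sigma^T$ of a weighted grammar. There is a WFA of size $\mathrm{poly}(N,G,T)$ with $\widehat q(x)\ge q(x)\min\{q(x),\frac12\}$ for all $x$. In particular, if $q$ is uniform on $K\ge2$ sequences, then $D_\infty(q\|\widehat q)\le\log K$.*

**Efficient algorithm.** Using these automata as priors gives the following guarantees. Both corollaries are proved in Appendix B.

**Corollary 2.** *Let $\eta>0$.*

*(i) For a PCFG as in Theorem 1, there is a forecaster that does not know $T$, uses $N\,\mathrm{poly}(G,\Gamma)$ operations per round, and satisfies, for all $T$ and all $x\in\Sigma^T$ with $p(x)\le\frac12$,*
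$$\mathrm{Reg}_T(x)\le\frac{\eta T}8+\frac2\eta\log\frac1{p(x)}.$$

*(ii) For an unambiguous weighted grammar, exponential weights with a WFA prior of size $\mathrm{poly}(N,G,T)$ has weighted regret at most*
$$\frac{\eta T}8+\frac2\eta\log\Big[K^{\eta/2}\sum_x q(x)^{\eta/2}\Big]+\frac{\log 2}\eta .$$

After tuning $\eta$, the bound in (i) is $\sqrt2$ times the one for the exact prior $p$, while the time per round no longer grows with $t$. Apart from its last term, the bound in (ii) is the one that Mohri and Yang (2017, Theorem 1) prove for deterministic automata, with parameter $\eta/2$ and horizon $2T$.

## 4 Deterministic approximation algorithms

The Automata Weighted-Majority algorithm of Mohri and Yang requires a deterministic automaton. In this section, we find the price of that requirement. The argument applies beyond context-free grammars and explains where the number two comes from.

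### 4.1 Circuits with few boundary points

A *circuit* is an acyclic graph of $M\ge2$ gates. Each gate $g$ has a nonempty *scope* $J_g\subseteq[T]$ and generates a random element $X_g$ of $\Sigma^{J_g}$.

- An input gate writes a fixed symbol at a fixed position.
- A sum gate selects one of its children at random, with given positive probabilities, and copies its output. Its children have the same scope as it does.
- A product gate joins the outputs of its children, whose scopes partition its own.

The root has scope $[T]$, so $M\ge T$. Its output has distribution $q$.

A *boundary point* of $J\subseteq[T]$ is a $t\in[T-1]$ such that exactly one of $t$ and $t+1$ lies in $J$. For an integer $b\ge1$, the circuit is *$b$-bounded* if the scope of every sum gate has at most $b$ boundary points.

After local normalization, the usual dynamic programs are circuits of this kind. A nondeterministic WFA gives suffixes as scopes, so $b=1$. A context-free grammar gives intervals, so $b=2$. The chart of a multiple context-free grammar of fan-out $f$ (Seki et al., 1991) gives unions of $f$ intervals, so $b=2f$. Its size is polynomial for fixed fan-out and rank.

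### 4.2 Dictionary automata

**Theorem 2.** *Let $q$ be defined by a $b$-bounded circuit with $M$ gates, and let $0<\epsilon\le1$. There is a deterministic WFA with $O(M^{3+2b/\epsilon})$ states such that, for all $x\in\Sigma^T$,*
$$\widehat q(x)\ \ge\ M^{-3}q(x)^{b+\epsilon}.$$
*It can be constructed with $NM^{O(b/\epsilon)}$ arithmetic operations.*

The proof is given in Appendix C. The automaton cuts $x$ greedily into phrases, in the manner of a Tunstall (1967) code. Each random choice of the circuit affects at most $b$ phrases, and Finner's (1992) inequality turns this into the exponent $b$. For $b=1$, the theorem determinizes any WFA on $\Sigma^T$ in polynomial size, at a factor $1+\epsilon$ in code length.

### 4.3 Lower bounds

**Theorem 3.** *Let $b\ge1$ and $2\le k\le N$. There is a $b$-bounded circuit with $O(bk^3N^2)$ gates whose distribution is uniform on a set $L$ of $K=(kN^k)^k$ sequences of length $T=bk(k+2)$, with the following properties.*

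*(i) Every WFA with $m$ states has $\min_{x\in L}\widehat q(x)\le m^{(b-1)^2}K^{-b}$.*

*(ii) Every deterministic WFA with $m$ states has $\min_{x\in L}\widehat q(x)\le m^{b}N^{-k}K^{-b}$.*

*For $b=2$, the set $L$ is generated by an unambiguous grammar of size $O(k^3N^2)$.*

The proof is given in Appendix D. It combines palindromes, which Doty and Nichols (2007) also use, with the index problem of one-way communication (Kremer et al., 1999).

Take $b=2$ and $k=N$. Exponent $2-\delta$ then requires $K^\delta\ge N^{\delta N^2}$ states, and a deterministic WFA with exponent $2$ requires $N^{N/2}$ states.

Next take $k=\lfloor1/(2\epsilon)\rfloor-1$, with $\epsilon\le1/6$ and $N\ge k$. Then $K^\epsilon\le N^{\epsilon k(k+1)}\le N^{k/2}$, so the guarantee of Theorem 2 forces $m^b\ge N^{k/2}M^{-3}$. For fixed $b$, the degree $1/\epsilon$ in Theorem 2 is therefore of the right order. Polynomial slack in the guarantees changes these bounds only by polynomial factors, which completes the table of Section 1.

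These are lower bounds on code length, and hence on regret under the log loss. For losses in $[0,1]$, they show that (1) cannot give more. We do not claim a matching lower bound on the regret itself in that case.

## 5 Extension to ambiguous grammars without weights

Unweighted regret depends only on the set of competitors, and one wants a bound in terms of its size $K$. For an unambiguous grammar, unit weights give the uniform distribution and the results above apply. For an ambiguous grammar, unit weights count parse trees instead. Randomized approximate counting is possible (Arenas et al., 2021; Meel and de Colnet, 2024), but it does not produce an automaton. The next result does, deterministically.

**Theorem 4.** *Let $L$ be the support of a $b$-bounded circuit with $M$ gates, let $K=|L|$, and let $0<\epsilon\le1$. One can construct, with $NM^{O(b^2/\epsilon^2)}$ operations, a deterministic WFA such that, for all $x\in L$,*
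$$\log\frac1{\widehat q(x)}\le(b+\epsilon)\log K+O\Big(\frac b\epsilon\log M\Big).$$

The proof is given in Appendix E. By (1), any context-free class of $K$ sequences therefore admits a deterministic automaton prior of polynomial size with unweighted regret at most
$$\frac{\eta T}8+\frac{(2+\epsilon)\log K+O(\epsilon^{-1}\log M)}\eta .$$
For a class given by a nondeterministic automaton, $2+\epsilon$ becomes $1+\epsilon$.

## 6 Conclusion

Replacing a context-free competitor by a finite automaton of polynomial size at most doubles its code length, on every string, and no smaller factor is possible. Deterministic automata come arbitrarily close to this factor but cannot attain it. Our polynomials have large degrees, which we have not tried to optimize, so the constructions are not yet practical. We also do not know whether nondeterministic automata of polynomial size attain the exponent $b$ exactly when $b>2$.

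## A Proof of Theorem 1

Let $|\tau|$ be the number of nonterminal nodes of a tree $\tau$, so that $|\tau|=2|y|-1$ if $\tau$ has yield $y$. Let $\mathbb E_A$ denote expectation over a tree drawn from the original PCFG with root $A$. We write $\|F\|$ for the sum of the values of a function $F$.

**Lemma 1.** *For every $A$, we have $\mathbb E_A\big[|\tau|\,\zeta^{|\tau|}\big]\le\Lambda$.*

*Proof.* Let $n_A=\mathbb E_A|\tau|\le2\Gamma$. Then $n_A=1+\sum_{B,C}P(A\to BC)(n_B+n_C)$. Put $\alpha=1/(8\Gamma^2)$ and $\varphi_A=1+\alpha n_A\le5/4$. Expanding the products gives
$$\sum_aP(A\to a)+\sum_{B,C}P(A\to BC)\varphi_B\varphi_C\le1+\alpha(n_A-1)+4\alpha^2\Gamma^2=\varphi_A-\frac\alpha2 .$$
With $\xi=1+\alpha/3$, we have $\xi(\varphi_A-\alpha/2)\le\varphi_A$. By induction on $j$, the sum of $P(\tau)\xi^{|\tau|}$ over trees with root $A$ and height at most $j$ is at most $\varphi_A$. Hence $\mathbb E_A\,\xi^{|\tau|}\le5/4$.

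Since $\zeta=1+\alpha/9$, we have $\zeta^2\le\xi$ and $|\tau|\le(9/\alpha)\zeta^{|\tau|}$. The expectation is thus at most $45/(4\alpha)=\Lambda$. ∎

**Total weight.** Lemma 1 gives $\sum_y|y|\,w_A(y)\le\Lambda$, and in particular $\|t_A\|\le\Lambda$.

To bound $\|s_{A,B}\|$, complete each spine by a random tree with root $B$. The completions have total probability one. A complete tree $\tau$ arises from at most $|\tau|$ spines, and each of them carries a factor of at most $\zeta^{|\tau|}$ from the modified rules. Therefore
$$\|\lambda_{A,B}\|=\|\rho_{A,B}\|=\|s_{A,B}\|\le\mathbb E_A\big[|\tau|\zeta^{|\tau|}\big]\le\Lambda .$$
The function $f$ combines at most $3G^2$ such functions, each with coefficient $\gamma=1/(4G^2\Lambda)$. So $\|f\|\le3/4$, $\|f^*\|\le4$ and $\|\widehat{\mathcal C}\|\le1$.

**Domination.** If $x$ is frequent for $S$, then $\widehat{\mathcal C}(x)\ge p(x)/2$. Suppose that it is not, and that $p(x)>0$. We show that $f^*(x)\ge8p(x)^2$.

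Consider a parse tree of $x$, and mark each node whose subtree is not common. The root is marked, and so is the parent of any marked node. A marked node with no marked child is the root of a tip. Call a marked node with two marked children a *fork*. If there are $\ell\ge1$ tips, there are $\ell-1$ forks.

From the root, and from each child of a fork, follow the marked nodes down to the next fork or tip. This gives $2\ell-1$ spines. The *skeleton* $\sigma$ of the tree consists of the shape of the binary tree formed by the forks and tips, together with the labels at both ends of each spine. There are at most $(4G^4)^\ell$ skeletons with $\ell$ tips.

The two sides of the spines and the yields of the tips give a factorization $\mathbf y$ of $x$ into $n=5\ell-2$ possibly empty strings. Their order is determined by $\sigma$. Let $W(\sigma,\mathbf y)$ be the total weight of the parse trees with skeleton $\sigma$ and factorization $\mathbf y$. The skeleton determines the rules at the forks, and these have weight at most one. Thus
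$$W(\sigma,\mathbf y)\le\prod_{\text{spines}}s_{A,B}(y,z)\prod_{\text{tips}}t_A(y),$$
where the labels and strings in each factor are those prescribed by $(\sigma,\mathbf y)$.

Each marginal of $s_{A,B}$ is at least $s_{A,B}(y,z)$, so $s_{A,B}(y,z)^2\le\lambda_{A,B}(y)\rho_{A,B}(z)$. If $t_A(y)>0$, then $y$ is not frequent for $A$, so $t_A(y)\le w_A(y)<\theta$. It follows that
$$W(\sigma,\mathbf y)^2\le\theta^\ell\prod_{\text{spines}}\lambda_{A,B}(y)\rho_{A,B}(z)\prod_{\text{tips}}t_A(y)\le\theta^\ell\gamma^{-5\ell}f^*(x). \tag{2}$$

It remains to find a pair $(\sigma,\mathbf y)$ of large weight. Define
$$\mu(\sigma,\mathbf y)=(8G^4)^{-\ell}\prod_{j=1}^{n}(1-\zeta^{-1})\zeta^{-|y_j|}.$$
For fixed $\sigma$, a factorization of $x$ is determined by its lengths, so the products of geometric probabilities sum to at most one. Hence $\sum\mu\le\sum_{\ell\ge1}2^{-\ell}=1$.

On the other hand, $\sum W=\zeta^{|x|}p(x)$. Some pair therefore satisfies $W\ge\mu\,\zeta^{|x|}p(x)$. Since $1-\zeta^{-1}\ge1/\Lambda$, that pair has
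$$W(\sigma,\mathbf y)\ge(8G^4\Lambda^5)^{-\ell}p(x).$$
Combining this with (2) yields
$$f^*(x)\ge\Big(\frac{\gamma^5}{64\,G^8\Lambda^{10}\,\theta}\Big)^{\ell}p(x)^2=\Big(\frac{\Lambda^3}{2^{16}}\Big)^\ell p(x)^2\ge8p(x)^2,$$
because $\Lambda^3\ge90^3>2^{19}$.

**Size.** The strings frequent for $A$ have total length at most $\Lambda/\theta$. They contain the support of $c_A$. Every string in the support of $t_A$ is a single symbol or a concatenation of two frequent strings. So $t_A$ and the second term of $\widehat{\mathcal C}$ are explicit lists, with $\mathrm{poly}(G,\Gamma)$ states and $N\,\mathrm{poly}(G,\Gamma)$ transitions.

The automaton for $\lambda_{A,B}$ has the nonterminals as its main states, with $A$ initial and $B$ final. Each rule $C\to DE$ of probability $\pi$ contributes:

- a path from $C$ to $E$ labeled with $y$, of weight $\pi c_D(y)$, for each $y$ in the support of $c_D$;
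- a transition from $C$ to $D$ with the empty label, of weight $\pi\|c_E\|$.

The automaton for $\rho_{A,B}$ reads the spine upward, with $B$ initial and $A$ final. The same rule contributes paths from $D$ to $C$ labeled with $z$, of weight $\pi c_E(z)$, and an empty transition from $E$ to $C$ of weight $\pi\|c_D\|$.

One further state, linked to and from all the components, realizes $f^*$. The total weight is finite, so after deleting useless states the empty transitions can be removed by the standard algorithm (Mohri, 2009). This multiplies the number of transitions by at most the number of states.

**Running time.** To list the frequent strings of a given length $n\le\Lambda/\theta$, extend prefixes one symbol at a time. Discard a prefix when its completions of length $n$ have total weight below $\theta$. The inside algorithm computes this weight, and at most $\Lambda/\theta$ prefixes of each length survive. The values of $c_A$ and $t_A$ are given by the inside recursion restricted to common subtrees. ∎

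## B Proofs of Corollaries 1 and 2

*Corollary 1.* Let $Z_{A,n}$ be the total weight of the trees with root $A$ and a yield of length $n$. Take as nonterminals the pairs $(A,n)$ with $n\le T$ and $Z_{A,n}>0$. A rule $A\to BC$ of weight $\pi$ gives the rules $(A,n)\to(B,i)(C,n-i)$, with probability $\pi Z_{B,i}Z_{C,n-i}/Z_{A,n}$. A rule $A\to a$ of weight $\pi$ gives $(A,1)\to a$, with probability $\pi/Z_{A,1}$.

The factors telescope, so $(S,T)$ generates $q$. Apply Theorem 1 with $\Gamma=T$. Normalizing on $\Sigma^T$ can only increase the weights. ∎

*Corollary 2.* For (i), normalize $\widehat{\mathcal C}$ and make it stochastic by weight pushing (Mohri, 2009). Instead of stopping, let it move to a new state that emits uniform symbols forever. The resulting process begins with $x$ with probability at least $\widehat{\mathcal C}(x)$. With this prior, $\mathsf p_t$ does not depend on $T$, and (1) gives the claim.

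For (ii), let $Z=\sum_xq(x)^{\eta/2}$. Since the grammar is unambiguous, raising its rule weights to the power $\eta/2$ gives a grammar for $q^{\eta/2}/Z$. Corollary 1 provides a prior that is at least $q(x)^\eta/(2Z^2)$ at every $x$. By (1),
$$\mathrm{Reg}_T(x)+\log q(x)\le\frac{\eta T}8+\frac{2\log Z+\log2}{\eta}.$$
Adding $\log K$ completes the proof. ∎

## C Proof of Theorem 2

We use the following case of the inequality of Finner (1992). Suppose that events $E_1,\dots,E_r$ are determined by subsets of a finite family of independent random variables, and that each variable lies in at most $b$ of the subsets. Then $\Pr[\bigcap_iE_i]^b\le\prod_i\Pr[E_i]$.

For a nonempty interval $I\subseteq[T]$ and $y\in\Sigma^I$, define
$$\phi_I(y)=\sum_{g:\,J_g\supseteq I}\Pr[X_g\text{ agrees with }y\text{ on }I].$$
Then $\sum_y\phi_I(y)\le M$, and $\phi$ does not decrease when $I$ and $y$ are restricted to a subinterval.

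**Lemma 2.** *For every partition of $[T]$ into intervals $I_1,\dots,I_r$ and every $x$, we have $q(x)^b\le\prod_i\phi_{I_i}(x_{I_i})$.*

*Proof.* Let each sum gate select one child, independently of the others. This defines all the $X_g$ on one probability space. They have the right laws, since the children of a product gate have no common descendant.

Call $g$ *minimal for $I$* if its scope contains $I$ and no child's scope does. A sum gate is never minimal. Let $E_i$ be the event that some gate minimal for $I_i$ agrees with $x$ on $I_i$. A union bound gives $\Pr[E_i]\le\phi_{I_i}(x_{I_i})$.

If the root outputs $x$, descend from it, following the selections, for as long as the scope contains $I_i$. The descent ends at a minimal gate that agrees with $x$ on $I_i$. Thus $q(x)\le\Pr[\bigcap_iE_i]$.

The event $E_i$ depends only on the selections of sum gates whose scope meets $I_i$ without containing it. Such a scope has a boundary point $t$ with $t,t+1\in I_i$. Each selection is therefore relevant to at most $b$ events, and Finner's inequality applies. ∎

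Set $\theta=M^{-2b/\epsilon}$. An *entry* at position $s$ is the empty string, or a string $y$ on an interval $I=[s,t]$ with $\phi_I(y)\ge\theta$. The entries at $s$ are closed under taking prefixes, and there are at most $1+TM/\theta$ of them.

Starting at $s$, the automaton reads symbols until the string read is no longer an entry or position $T$ has been read. We call this string a *phrase*. The last transition of a phrase $y$ on $I$ has weight $\phi_I(y)/M^2$, and the other transitions have weight one. The automaton then starts a new phrase at the next position.

This automaton is deterministic. Its states are the entries and one final state, so there are $O(T^2M/\theta)=O(M^{3+2b/\epsilon})$ of them. Each value of $\phi$ is computed by one pass through the circuit. The phrases starting at $s$ have total weight at most $TM/M^2\le1$. By backward induction on $s$, the total weight of $\Sigma^T$ is at most one.

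Suppose that $x$ is cut into $r$ phrases. Lemma 2 gives $\widehat q(x)\ge M^{-2r}q(x)^b$. The first $r-1$ phrases are not entries, so Lemma 2 also gives $q(x)^b\le M\theta^{r-1}$. Hence
$$M^{-2(r-1)}=\theta^{(r-1)\epsilon/b}\ge\big(q(x)^b/M\big)^{\epsilon/b}\ge q(x)^\epsilon/M .$$
Combining the two bounds yields $\widehat q(x)\ge M^{-3}q(x)^{b+\epsilon}$. ∎

## D Proof of Theorem 3

Identify $\Sigma$ with $[N]$. A *record* is a string $v_1\cdots v_k\,j\,v_j$ with $v\in[N]^k$ and $j\in[k]$. Let $U$ be the set of concatenations of $k$ records, so that $|U|=K$. For $u\in U$ with reversal $\tilde u$, let $x_u=u\tilde uu\tilde u\cdots$, with $b$ blocks in all. Put $L=\{x_u:u\in U\}$.

The circuit generates $u$ from left to right, writing each symbol at its $b$ positions at once. At the start of a record, it draws the pair $(j,v_j)$ uniformly and remembers it until the record ends. The other $v_i$ are drawn uniformly when their turn comes. This takes $O(bk^3N^2)$ gates.

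The scope of a sum gate is the set of positions not yet written. It has at most one boundary point inside each block. It has none between blocks, because the two positions at a junction hold the same symbol of $u$. So the circuit is $b$-bounded. For $b=2$, the same procedure is an unambiguous grammar whose rules write one symbol at each end.

*Part (i).* Group the accepting paths by their states at the $b-1$ junctions. This writes $\widehat q=\sum_j\pi_j\,\nu_{j,1}\otimes\cdots\otimes\nu_{j,b}$ as a mixture of at most $m^{b-1}$ products of distributions on blocks. Each block $x_u^{(i)}$ of $x_u$ determines $u$. By subadditivity of the $b$th root, Hölder's inequality and concavity,
$$\sum_{u}\widehat q(x_u)^{1/b}\le\sum_j\pi_j^{1/b}\sum_u\prod_{i=1}^b\nu_{j,i}\big(x_u^{(i)}\big)^{1/b}\le\sum_j\pi_j^{1/b}\le m^{(b-1)(1-1/b)}.$$
The left side is at least $K\min_u\widehat q(x_u)^{1/b}$, which proves (i).

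*Part (ii).* We may assume that $\widehat q$ is positive on $L$. Let $X$ be uniform on $L$, and let $Z_t$ be the state reached after $t$ symbols. Under $\widehat q$, the conditional law of the $t$th symbol depends only on $t$ and $Z_{t-1}$. Writing $H$ for Shannon entropy, we get
$$\mathbb E\log\frac1{\widehat q(X)}\ge\sum_{t=1}^TH(X_t\mid Z_{t-1}).$$

Consider a block other than the first, entered in state $Z$. Within it, $Z_{t-1}$ is a function of $Z$ and the earlier symbols of the block. By the chain rule, the block contributes at least $H(\text{block}\mid Z)\ge\log K-\log m$.

In the first block, we have $H(X_t\mid Z_{t-1})\ge H(X_t\mid X_{<t})$. The right sides sum to $\log K$ and vanish at the last symbol of each record. For that last symbol, let $Z$ be the state reached after $v_1\cdots v_k$. The index $j$ is uniform and independent of $(Z,v)$, and $Z_{t-1}$ is a function of $(Z,j)$. Thus
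$$H(X_t\mid Z_{t-1})\ge\frac1k\sum_{i=1}^kH(v_i\mid Z)\ge\frac{H(v\mid Z)}k\ge\log N-\frac{\log m}k .$$

Summing over the $k$ records and the $b$ blocks gives $\mathbb E\log(1/\widehat q(X))\ge b\log K+k\log N-b\log m$, which proves (ii). ∎

## E Proof of Theorem 4

We build a $b$-bounded circuit that gives every element of $L$ probability at least $K^{-1-\delta}$, where $\delta=\epsilon/(3b)$, and then apply Theorem 2. The way we cut parse trees is borrowed from depth reduction for arithmetic circuits (Valiant et al., 1983).

A parse tree from $g$ keeps one child of each sum gate reached and all children of each product gate reached. Let $L_g$ be the support of $X_g$. Let $C_{g,h}$ be the set of assignments to $J_g\setminus J_h$ produced by parse trees from $g$ that pass through $h$. Since the subtree at $h$ can be replaced freely,
$$|C_{g,h}|\,|L_h|\le|L_g|. \tag{3}$$

Put $Q=M^{4/\delta}$. The sets $L_g$ and $C_{g,h}$ are computed bottom-up by unions and Cartesian products, and a nonempty result is at least as large as each of its operands. We can therefore list those with at most $Q$ elements, and recognize the others, in time polynomial in $M$ and $Q$.

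Keep the input and product gates, and rebuild each sum gate $g$ as follows.

- If $|L_g|\le Q$, it outputs a uniform element of $L_g$.
- Otherwise, it selects uniformly among the pairs $(h,D)$ with $1\le|C_{g,h}|\le Q$. Here $h$ is a product gate and $D$ is the set of its children, or $h$ is a sum gate and $D$ consists of one of its children. There are at most $M^2$ pairs. It then outputs a uniform element of $C_{g,h}$, joined with the outputs of the new versions of the gates in $D$.

Each possible choice is represented by one product gate. The new circuit has $M'\le M+M^3Q$ gates. Its sum gates have the old scopes, so it is $b$-bounded.

Let $\kappa_g=\log_Q|L_g|$ and $\psi(\kappa)=\max\{0,2\kappa-1\}$. We claim that the new version of $g$ outputs each $y\in L_g$ with probability at least
$$|L_g|^{-1}M^{-2\psi(\kappa_g)}.$$
We argue by induction. The claim is clear for input gates and for sum gates with $|L_g|\le Q$. For product gates, it follows from the superadditivity of $\psi$ on $[0,\infty)$.

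Let $g$ be a sum gate with $\kappa_g>1$, and fix a parse tree of $y$. Let $h$ be a deepest node with $|L_h|>|L_g|/Q$, and let $D$ be the set of its children in the tree. Then $h$ is not an input gate, and $|C_{g,h}|<Q$ by (3). So $(h,D)$ is one of the available pairs. Moreover, $\kappa_d\le\kappa_g-1$ for each $d\in D$, and $|C_{g,h}|\prod_{d\in D}|L_d|\le|L_g|$.

By induction, $y$ has probability at least $|L_g|^{-1}M^{-2(1+\sum_d\psi(\kappa_d))}$. It remains to check that $1+\sum_d\psi(\kappa_d)\le2\kappa_g-1$.

- If no term of the sum is positive, this follows from $\kappa_g>1$.
- If exactly one term is positive, the left side equals $2\kappa_d\le2\kappa_g-2$.
- If $j\ge2$ terms are positive, the left side is at most $1+2\kappa_g-j$.

This proves the claim. At the root, every $x\in L$ has probability at least $K^{-1}M^{-4\log_QK}=K^{-1-\delta}$. Theorem 2 with accuracy $\epsilon/2$ now gives
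$$\widehat q(x)\ge(M')^{-3}K^{-(1+\delta)(b+\epsilon/2)}\ge(M')^{-3}K^{-b-\epsilon}.$$
Since $M'=M^{O(b/\epsilon)}$, the bounds on the code length and the running time follow. ∎
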